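# The Cost of a One-Sided Public Helper: Lower Bounds beyond Logarithmic Loss and Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

A public helper may send its coded side information to the decoder alone (one-sided) or to both encoder and decoder (two-sided). Kittichokechai, Chia, Oechtering, Skoglund and Weissman showed that the two rate-distortion-leakage regions coincide under logarithmic loss and in a quadratic Gaussian model. We study how far this coincidence extends.

For finite source alphabets we prove two lower bounds. First, take any distortion measure with $M$ reconstruction letters, none of which is optimal for all source letters. For some source with one fair bit of side information, the one-sided system needs at least $2^{-16}M^{-2}$ nats more rate, however much the helper sends or leaks. The order $M^{-2}$ is best possible. Second, allow any reconstruction alphabet and any finite-valued distortion measure. If the extra rate never exceeds $\epsilon$, then all rate-distortion functions of the normalized measure are within $C\epsilon^{1/8}$ of those of a single tree-nested logarithmic loss, where $C$ depends only on the source alphabet size. Nested logarithmic losses need no extra rate, and we give their region.

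For quadratic distortion, consider a finite-variance source and dependent side information with a positive continuous joint density. We show that the Wyner–Ziv rate loss vanishes at all distortion levels only if the source is a function of the side information plus independent Gaussian noise.

## I. INTRODUCTION

When a helper speaks over a public link, letting the encoder listen reveals nothing more to an eavesdropper on that link. It may, however, let the encoder describe the source more cheaply. Whether it does so matters for the theory as well as for system design, since the two-sided problem has a single-letter solution and the one-sided problem contains the lossy one-helper problem.

Kittichokechai et al. [1] solved the one-sided problem in two cases: logarithmic loss, and quadratic distortion for Gaussian sources satisfying a Markov condition. In both, the answer equals the two-sided region [1, Remark 4]. It is natural to look for further distortion measures and sources with this property. We find one further family of distortion measures and prove lower bounds that exclude all others. We also obtain a necessary condition on the source under quadratic distortion.

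### A. Overview of Problem Setting and Contribution

For a distortion measure $d$ on a finite source alphabet, let $G(d)$ be the largest increase in encoder rate, over all sources, caused by making the helper one-sided. The results are summarized in Table I.

*1) Finite Reconstruction Alphabets:* This is the setting of the general theorems in [1]. Among all nontrivial measures with $M$ reconstruction letters, the infimum of $G(d)$ lies between $2^{-16}M^{-2}$ and $\pi^2M^{-2}$ (Theorem 1). Neither constant depends on the source alphabet.

*2) Arbitrary Reconstruction Alphabets:* The logarithmic loss region of [1] extends to nested logarithmic losses (Theorem 2). For every other finite-valued measure, $G(d)$ is at least a multiple of the eighth power of its distance from this family, measured through rate-distortion functions (Theorem 3). The multiple depends on the source alphabet size.

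*3) Quadratic Distortion:* Suppose the source has finite variance, and it and the side information are dependent with a positive continuous joint density. If finite leakage is possible, the two regions can coincide only when the source is conditionally Gaussian with constant variance (Theorem 4).

| Distortion | Shown in [1] | Shown here |
| --- | --- | --- |
| nontrivial, $M$ reconstruction letters | inner bound and two-sided region | least possible $G(d)$ is $\Theta(M^{-2})$ |
| finite source alphabet, finite-valued $d$ | $G(d)=0$ for logarithmic loss | $G(d)=0$ exactly for measures equivalent to a nested logarithmic loss, with a stability bound |
| quadratic | equal regions for a Gaussian model | conditional Gaussianity is necessary under the assumptions in 3) |

TABLE I. COMPARISON OF THE ONE-SIDED AND TWO-SIDED REGIONS.

### B. Related Work

An unconstrained helper leads to the comparison between the Wyner–Ziv and conditional rate-distortion functions. Their difference is called the rate loss. Wyner and Ziv [2] noted that it vanishes only under a restrictive condition on the optimal test channel, and showed that it is positive for a binary source with Hamming distortion. Zamir [3] bounded it from above by half a bit for quadratic distortion and by about 0.22 bit in the binary Hamming case.

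The loss is zero in the quadratic Gaussian case [4], and more generally when the source is the side information plus independent Gaussian noise [5]. It is also zero for erased side information [6] and under logarithmic loss [7]. Chia and Kittichokechai [8] assume zero rate loss in several secure source coding theorems. These works give upper bounds, examples and sufficient conditions. We know of no earlier lower bound valid for every nontrivial finite distortion measure, and no earlier converse to the condition in [5].

Jiao et al. [9] characterized logarithmic loss by a data processing axiom. Their characterization needs at least three source letters and forces permutation symmetry. Ours applies to binary sources too and admits asymmetric measures. These measures are not new. Their entropies are the ultrametric entropies of Sattath [10], and the losses are instances of the hierarchical cross-entropy of Bertinetto et al. [11].

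*Definition 1 (nested logarithmic loss):* Take a binary tree whose leaves are the letters of $\mathcal X$, and identify each node with the set of leaves below it. Give each internal node $B$ a weight $w_B\ge0$ no larger than that of its parent. For a positive pmf $\hat x$ on $\mathcal X$, let
$$d(x,\hat x)=\sum_{B\ni x}w_B\log\frac{\hat x(B)}{\hat x(B_x)},$$
where the sum is over internal nodes and $B_x$ is the child of $B$ containing $x$.

With all weights equal to one, this is logarithmic loss. For a pmf $p$, put $H_B(p)=p(B)\,h\big(p(B')/p(B)\big)$, where $B'$ is either child of $B$ and $h$ is the binary entropy function. Each $H_B$ is concave. The chain rule and separate optimization at each node give
$$H(p)=\sum_BH_B(p),\qquad \inf_{\hat x}E_p[d(X,\hat x)]=\sum_Bw_BH_B(p).\tag{1}$$

For quadratic distortion we use Csiszár's optimality conditions [12]. We also use the analyticity argument by which Rose [13] showed that the optimal reproduction is discrete unless the Shannon lower bound is tight.

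### C. Organization

Section II defines the problem and relates it to the choice of one test channel for several sources. Section III treats finite source alphabets and Section IV treats quadratic distortion. The lemmas are proved in the appendices.

*Notation:* Logarithms are natural, $D_{KL}$ is relative entropy, and $[a]^+=\max\{a,0\}$. We write $I(p;T)$ for the mutual information across a channel $T$ with input law $p$.

## II. PROBLEM SETTING

### A. One-sided and Two-sided Public Helper

Let $(X^n,Y^n,Z^n)$ be i.i.d. according to $P_{XYZ}$. Until Section IV these variables have finite alphabets, $\hat{\mathcal X}$ is any set, and $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$. Subtracting a function of $x$ from $d$ only shifts the distortion level, so we normalize $\inf_{\hat x}d(x,\hat x)=0$ for every $x$.

The helper maps $Y^n$ to an index $W_2$. The encoder produces an index $W_1$ from $X^n$ in the one-sided case, and from $(X^n,W_2)$ in the two-sided case. Both may randomize privately. The decoder maps $(W_1,W_2)$ to $\hat X^n$.

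*Definition 2:* A tuple $(R_1,R_2,D,\Delta)\in\mathbb R_+^4$ is *achievable* if, for every $\delta>0$ and all large $n$, some code has index rates at most $R_1+\delta$ and $R_2+\delta$, expected per-letter distortion at most $D+\delta$, and $\frac1nI(X^n;W_2,Z^n)\le\Delta+\delta$. The achievable tuples form the closed regions $\mathcal R_{\rm one}$ and $\mathcal R_{\rm two}$.

For side information $U$ and $D>0$, let $R_{X|U}(D)$ be the infimum of $I(X;V|U)$ over all $V$ and $g$ with $E[d(X,g(U,V))]\le D$. Let $R^{WZ}_{X|U}(D)$ be the same infimum under the Markov condition $V-X-U$.

We use two results from [1]. By [1, Theorem 4], $\mathcal R_{\rm two}$ is the closure of the set of tuples such that
$$R_1\ge R_{X|U}(D),\qquad R_2\ge I(Y;U),\qquad \Delta\ge I(X;U,Z)\tag{2}$$
for some finite $U$ with $U-Y-(X,Z)$. By [1, Theorem 1], $\mathcal R_{\rm one}$ contains the tuples satisfying (2) with $R^{WZ}_{X|U}$ in place of $R_{X|U}$. Both statements hold for infinite $\hat{\mathcal X}$. Each achievability scheme uses finitely many reconstruction letters, and the converse, with $U_i=(W_2,X^{i-1})$, does not use the size of $\hat{\mathcal X}$.

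*Definition 3:* The *gap* $G(d)$ is the least $\gamma\ge0$ such that, for every finite $P_{XYZ}$,
$$(R_1,R_2,D,\Delta)\in\mathcal R_{\rm two}\ \Longrightarrow\ (R_1+\gamma,R_2,D,\Delta)\in\mathcal R_{\rm one}.$$
The *one-bit loss* $L(d)$ is the supremum of $R^{WZ}_{X|Y}(D)-R_{X|Y}(D)$ over $D>0$ and all $P_{XY}$ in which $Y$ is a fair bit.

### B. Test Channels and Regret

For a nonnegative vector $a$, let $\phi(a)=\inf_{\hat x}\sum_xa(x)d(x,\hat x)$. This function is homogeneous, concave and nondecreasing in each coordinate, and it vanishes on point masses. It is upper semicontinuous, and hence continuous on the simplex [14, Theorem 10.2]. Two normalized measures are *equivalent* if they have the same $\phi$. A measure is *trivial* if $\phi\equiv0$. For finite $\hat{\mathcal X}$, triviality means that one reconstruction letter is optimal for every $x$.

Let $T$ be a channel from $X$ to a finite variable $V$, and let $p^v$ be the posterior of $X\sim p$ given $V=v$. For a *slope* $\lambda\ge0$, define
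$$J_\lambda(p,T)=I(p;T)+\lambda E[\phi(p^V)],\qquad F_\lambda(p)=\min_TJ_\lambda(p,T),$$
$$r_\lambda(p,T)=J_\lambda(p,T)-F_\lambda(p),\qquad \Gamma_\lambda(p)=\lambda\phi(p)-F_\lambda(p).$$
We call $r_\lambda$ the *regret*. Thus $\Gamma_\lambda$ is the regret of a constant channel. Minima over $T$, here and below, are attained by the support lemma [15, Appendix C] and continuity. Note that $0\le F_\lambda\le\log|\mathcal X|$, and that $F_\lambda(p)$ is continuous and nondecreasing in $\lambda$.

The *Lagrangian* of a nonnegative, convex, nonincreasing function $R$ on $(0,\infty)$ is $\mathcal L_R(\lambda)=\inf_{D>0}[R(D)+\lambda D]$. Since $R(D)=\sup_{\lambda\ge0}[\mathcal L_R(\lambda)-\lambda D]$, any two such functions satisfy
$$\sup_{D>0}\,[R(D)-\tilde R(D)]=\sup_{\lambda\ge0}\,[\mathcal L_R(\lambda)-\mathcal L_{\tilde R}(\lambda)].\tag{3}$$
The ordinary rate-distortion function $R_{p,d}$ has Lagrangian $F_\lambda(p)$.

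*Lemma 1:*
$$\sup_{\lambda,p,q}\ \min_T\frac{r_\lambda(p,T)+r_\lambda(q,T)}2=L(d)\le G(d)\le\sup_\lambda\,\inf_T\,\sup_p\,r_\lambda(p,T).$$

*Lemma 2:* The following hold for all pmfs $p,q$, channels $T$ and slopes $\lambda$.

(a) $r_\lambda(p,T)\ge E[\Gamma_\lambda(p^V)]$.

(b) $r_{(1-t)\lambda}(q,T)\ge t\,I(q;T)-\Gamma_\lambda(q)$ for $0\le t\le1$.

(c) If $r_\lambda(p,T^*)=0$, then $r_{2\lambda}(p,T)\ge I(p;T^*)-I(p;T)$.

(d) If $p\le\kappa q$ pointwise, then $I(p;T)\le\kappa I(q;T)$.

(e) Let $\hat{\mathcal X}$ be finite and let $\alpha$ be a positive vector. For $j\in\hat{\mathcal X}$ put
$$A_j=\sum_x\alpha(x)e^{-\lambda d(x,j)},\qquad \pi_j(x)=\alpha(x)e^{-\lambda d(x,j)}/A_j.$$
If every posterior $p^v$ equals $\pi_j$ for some $j$ maximizing $A_j$, then $r_\lambda(p,T)=0$.

The proofs are given in Appendices A and B.

## III. FINITE SOURCE ALPHABETS

Both lower bounds pair a source $q$, for which any informative test channel is wasteful, with a source $p$ that needs one. An encoder that does not hear the helper must use the same test channel for both.

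### A. Finite Reconstruction Alphabets

*Theorem 1:* Let $|\mathcal X|\ge2$ and $M\ge2$. Every nontrivial distortion measure with $M$ reconstruction letters satisfies
$$G(d)\ge L(d)>2^{-16}M^{-2}.$$
Some nontrivial measure with $M$ reconstruction letters satisfies $G(d)\le\pi^2M^{-2}$.

*Remark 1:* Additional leakage cannot remove this gap. Take the source constructed below and let $Z=Y$. A two-sided helper sending one bit per symbol attains the least possible leakage $I(X;Z)$. At a suitable distortion level, a one-sided system needs $2^{-16}M^{-2}$ more encoder rate for every $R_2$ and every $\Delta$.

*Proof of Theorem 1:*

*Lower Bound:* Choose a minimal set of source letters on which no function $d(\cdot,j)$ vanishes identically. We use only sources supported on this set, so we may take it to be $\mathcal X$. Its size $m$ is at least two. By minimality, for every $x$ some $d(\cdot,j)$ vanishes on $\mathcal X\setminus\{x\}$.

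Put $e_j(x)=1-e^{-\lambda d(x,j)}$. The quantity $\min_j\sum_xe_j(x)$ is continuous in $\lambda$, is zero at $\lambda=0$, and has limit at least one as $\lambda\to\infty$. Fix $\lambda$ and $j_0$ such that
$$\min_j\sum_xe_j(x)=\sum_xe_{j_0}(x)=\tfrac18.\tag{4}$$

*Step 1: the source $q$.* Apply Lemma 2(e) at slope $4\lambda$ with $\alpha\equiv1$. Since $1-e^{-4z}\le4(1-e^{-z})$, a maximizing letter $j$ satisfies $\sum_x(1-e^{-4\lambda d(x,j)})\le\frac12$. Hence $e^{-4\lambda d(x,j)}\ge\frac12$ for all $x$. The corresponding pmf $q=\pi_j$ satisfies
$$q(x)\ge\frac1{2m}\quad\text{for all }x,\qquad\Gamma_{4\lambda}(q)=0.\tag{5}$$

*Step 2: two well-separated letters that tie.* Say that $j$ *belongs to* $x$ if $e_j(x)>\sum_{x'\ne x}e_j(x')$. Each $j$ belongs to at most one $x$. So there is a letter $x_0$ to which $j_0$ does not belong, and to which only $N\le(M-1)/(m-1)$ letters belong. Write
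$$a_j=e_j(x_0),\qquad b_j=\sum_{x\ne x_0}e_j(x).$$
By (4), $b_{j_0}\ge\frac1{16}$, and every $j$ with $b_j<\frac1{16}$ belongs to $x_0$. Also $\min_jb_j=0$.

Starting from $j_0$, follow the minimizers of $sa_j+b_j$ as $s$ decreases from one to zero. This gives a list of letters whose intercepts $b_j$ strictly decrease to zero. Any two consecutive letters are both minimizers at some $s\in(0,1]$. The intercept falls from at least $\frac1{16}$ to zero in at most $N$ steps. Hence there are $s\in(0,1]$ and two minimizers $j,k$ at $s$ such that
$$s(a_k-a_j)=b_j-b_k\ge\frac1{16N}>\frac{m-1}{16M}.\tag{6}$$

*Step 3: the source $p$.* Apply Lemma 2(e) at slope $\lambda$, with $\alpha(x_0)=s$ and $\alpha(x)=1$ elsewhere. Then $A_i=s+m-1-(sa_i+b_i)$ for each letter $i$, so $j$ and $k$ both attain the maximum $A$. Comparison with a letter of zero intercept gives $m-1\le A\le m$.

Let $p=(\pi_j+\pi_k)/2$, and let $T^*$ be the channel with two equiprobable outputs and posteriors $\pi_j,\pi_k$. Then $r_\lambda(p,T^*)=0$. Moreover,
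$$p(x)\le1/A\le2/m\le4q(x)\quad\text{for all }x.$$
Keep only the term $x=x_0$ in $I(p;T^*)=\sum_xp(x)D_{KL}(P_{V|X=x}\|P_V)$. Pinsker's inequality and (6) give
$$I^*:=I(p;T^*)\ge\frac{(\pi_j(x_0)-\pi_k(x_0))^2}{8p(x_0)}\ge\frac{(b_j-b_k)^2}{8A}>\frac{(m-1)^2}{2^{11}mM^2}\ge\frac1{2^{12}M^2}.$$

*Step 4: no channel suits both sources.* Let $T$ be any channel. By (5) and Lemma 2(b),(d),
$$r_{2\lambda}(q,T)\ge\tfrac12I(q;T)\ge\tfrac18I(p;T).$$
By Lemma 2(c), $r_{2\lambda}(p,T)\ge[I^*-I(p;T)]^+$. The sum of the two regrets is therefore at least $I^*/8$. Lemma 1 gives $L(d)\ge I^*/16>2^{-16}M^{-2}$.

*Upper Bound:* We discretize logarithmic loss on the arcsine grid familiar from universal coding. Let $\beta:\mathcal X\to\{0,1\}$ be onto. For $1\le j\le M$, let $\theta_j=(2j-1)\pi/(4M)$, let $\rho_j$ be the Bernoulli$(\sin^2\theta_j)$ pmf, and set
$$d(x,j)=-\log\rho_j(\beta(x)).$$
This measure is nontrivial. We leave it unnormalized, which changes no regret.

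For each $\theta\in[0,\pi/2]$, some $j$ has $|\theta-\theta_j|\le\pi/(4M)$. For this $j$ we have $|\sin(\theta-\theta_j)|\le\sin2\theta_j$, and so $|\sin(\theta+\theta_j)|\le2\sin2\theta_j$. Bounding relative entropy by the $\chi^2$ divergence gives
$$D_{KL}\big(\mathrm{Bern}(\sin^2\theta)\,\|\,\rho_j\big)\le\frac{4\sin^2(\theta-\theta_j)\sin^2(\theta+\theta_j)}{\sin^22\theta_j}\le\frac{\pi^2}{M^2}=:\gamma.$$
Thus $H(\beta(X))\le\phi(p)\le H(\beta(X))+\gamma$ for every $p$.

For $\lambda\le1$, every channel has
$$J_\lambda(p,T)\ge I(\beta(X);V)+\lambda H(\beta(X)|V)\ge\lambda H(\beta(X)).$$
The constant channel therefore has regret at most $\gamma$ for all $p$. At $\lambda=1$, the channel $V=\beta(X)$ also has regret at most $\gamma$. It attains the least possible distortion, so its regret does not increase with $\lambda$. Lemma 1 now gives $G(d)\le\gamma$. ∎

### B. Arbitrary Reconstruction Alphabets

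*Theorem 2 (nested logarithmic loss):* Under a nested logarithmic loss, $\mathcal R_{\rm one}=\mathcal R_{\rm two}$ for every finite $P_{XYZ}$. Both consist of the tuples in $\mathbb R_+^4$ such that, for some $U-Y-(X,Z)$ with $|\mathcal U|\le|\mathcal X|+|\mathcal Y|$,
$$R_2\ge I(Y;U),\qquad\Delta\ge I(X;U,Z),$$
$$R_1+\lambda D\ge\sum_B\min\{1,\lambda w_B\}\,E[H_B(P_{X|U})]\quad\text{for all }\lambda\ge0.$$

*Remark 2:* With unit weights the last condition becomes $R_1+D\ge H(X|U)$, which recovers [1, Theorem 2].

*Proof of Theorem 2:* By (1),
$$J_\lambda(p,T)=\sum_B\Big(H_B(p)+(\lambda w_B-1)E[H_B(p^V)]\Big),$$
and concavity gives $0\le E[H_B(p^V)]\le H_B(p)$.

Consider the channel that descends from the root towards $x$ while $\lambda w_B>1$, and outputs the node at which it stops. Since weights do not increase down the tree, it has $E[H_B(p^V)]=0$ when $\lambda w_B>1$, and $E[H_B(p^V)]=H_B(p)$ otherwise. It minimizes every term for every $p$. Hence
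$$F_\lambda(p)=\sum_B\min\{1,\lambda w_B\}H_B(p),\tag{7}$$
and $G(d)=0$ by Lemma 1.

The region follows from (2), because $R_{X|U}$ has Lagrangian $E[F_\lambda(P_{X|U})]$. For the cardinality bound, apply the support lemma to preserve $P_Y$, $H(Y|U)$, $H(X|U,Z)$ and the $|\mathcal X|-1$ numbers $E[H_B(P_{X|U})]$. Compactness then makes the closure unnecessary. ∎

*Theorem 3 (stability):* For every $m$ there is a constant $K_m$ with the following property. For every normalized distortion measure $d$ on $m$ source letters, there is a nested logarithmic loss $d^*$ such that
$$|R_{p,d}(D)-R_{p,d^*}(D)|\le K_m\,L(d)^{1/8}\quad\text{for all pmfs }p\text{ and all }D>0.$$

*Remark 3:* If no nested logarithmic loss matches all rate-distortion functions of $d$ to within $\eta$, then $G(d)\ge(\eta/K_m)^8$. The constant does not depend on $\hat{\mathcal X}$ or on the magnitudes of the values of $d$.

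For a nonempty proper subset $S\subset\mathcal X$, let $F^S_\lambda(p)$ be the minimum of $J_\lambda(p,T)$ over channels whose output determines whether $X\in S$. Writing $p_S$ for $p$ conditioned on $S$, we have
$$F^S_\lambda(p)=h(p(S))+p(S)F_\lambda(p_S)+p(S^c)F_\lambda(p_{S^c}).\tag{8}$$
Let $\sigma_\lambda(S)=\sup_p[F^S_\lambda(p)-F_\lambda(p)]\ge0$. This is the largest cost of being required to reveal whether $X\in S$.

*Lemma 3:* The function $\sigma_\lambda(S)$ is nonincreasing in $\lambda$. Moreover, for $m=|\mathcal X|\ge2$ there is a constant $C_m$ such that, with $\delta=C_mL(d)^{1/8}$, every $\lambda\ge0$ satisfies at least one of the following:

(i) $\Gamma_\lambda(p)\le\delta$ for all $p$;

(ii) $\sigma_\lambda(S)\le\delta$ for some nonempty proper $S$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 3:* By (3), it suffices to approximate $F_\lambda(p)$ uniformly by a function $F^*_\lambda(p)$ of the form (7). We use induction on $m$, the case $m=1$ being immediate. Let $\delta$ be as in Lemma 3. If $d$ is trivial, take all weights zero. The same choice works if $\delta\ge\log2$, since then $F_\lambda\le\delta\log_2m$.

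Otherwise, consider the set of slopes satisfying (i). It is closed and contains zero. It is bounded because $\Gamma_\lambda(p)\ge\lambda\phi(p)-\log m$. Let $\lambda_0$ be its maximum. Every larger slope satisfies (ii). There are finitely many sets $S$, so continuity in $\lambda$ for each $p$ shows that $\sigma_{\lambda_0}(S)\le\delta$ for some $S$. Since $\sigma_0(S)=\log2$, we have $\lambda_0>0$.

The restrictions of $d$ to $S$ and $S^c$ have one-bit loss at most $L(d)$. By induction, they are approximated by weighted trees with error at most $\delta'=\max_{k<m}K_kL(d)^{1/8}$. Join these trees under a root of weight $1/\lambda_0$, and replace each old weight $w_B$ by $\min\{w_B,1/\lambda_0\}$. This defines a nested logarithmic loss $d^*$.

For $\lambda\ge\lambda_0$, the replacement leaves $\min\{1,\lambda w_B\}$ unchanged. Hence (7) and (8) give $|F^*_\lambda-F^S_\lambda|\le\delta'$. Since $\sigma_\lambda(S)\le\delta$, we get $|F^*_\lambda-F_\lambda|\le\delta+\delta'$.

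For $\lambda\le\lambda_0$, we have $F^*_\lambda=(\lambda/\lambda_0)F^*_{\lambda_0}$. Property (i) at $\lambda_0$ gives
$$\frac\lambda{\lambda_0}F_{\lambda_0}\le F_\lambda\le\lambda\phi\le\frac\lambda{\lambda_0}(F_{\lambda_0}+\delta).$$
So $|F^*_\lambda-F_\lambda|\le2\delta+\delta'$ in this range, which completes the induction. ∎

*Corollary 1:* The following are equivalent: $\mathcal R_{\rm one}=\mathcal R_{\rm two}$ for every finite $P_{XYZ}$; $L(d)=0$; and $d$ is equivalent to a nested logarithmic loss.

*Proof:* The first statement implies the second by Lemma 1. If $L(d)=0$, Theorem 3 gives $F_\lambda=F^*_\lambda$ for all $\lambda$. An optimal channel at slope $\lambda$ has $I(p;T)\le\lambda\phi(p)$, so its posteriors converge to $p$ in probability as $\lambda\downarrow0$. By continuity of $\phi$, we get $\phi(p)=\lim_{\lambda\downarrow0}F_\lambda(p)/\lambda$. Thus $d$ and $d^*$ are equivalent. Finally, the proof of Theorem 2 uses $d$ only through $\phi$, so the third statement implies the first. ∎

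*Example 1:* On pmfs supported on two letters $x,x'$, the second expression in (1) is $w(x,x')h(p(x))$, where $w(x,x')$ is the weight of their lowest common ancestor. These weights satisfy
$$w(x,x'')\le\max\{w(x,x'),w(x',x'')\}.$$
Now let $X$ be a pair of bits, and let $d$ be the sum of separate logarithmic losses on the two bits. The letters $00,01,11$ have pairwise weights $1,1,2$, which violate this inequality. So even a sum of two logarithmic losses can have $G(d)>0$.

## IV. QUADRATIC DISTORTION

We now take $\mathcal X=\hat{\mathcal X}=\mathbb R$ and $d(x,\hat x)=(x-\hat x)^2$. The regions and rate-distortion functions are defined as before, with general auxiliary alphabets [4].

*Theorem 4:* Let $(X,Y)\in\mathbb R\times\mathbb R^k$ have a positive continuous density. Suppose that $E[X^2]<\infty$ and that $X$ and $Y$ are not independent. Then $R^{WZ}_{X|Y}(D)=R_{X|Y}(D)$ for all $D>0$ if and only if
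$$X=f(Y)+N,\qquad N\text{ Gaussian and independent of }Y,\tag{9}$$
for some function $f$. If (9) fails, then $\mathcal R_{\rm one}\ne\mathcal R_{\rm two}$ for every $Z$ with $I(X;Z)<\infty$.

*Remark 4:* Sufficiency of (9) is known [5]: a single additive Gaussian test channel is optimal for every value of $Y$. Necessity needs some assumption on the conditional laws, since erased side information causes no rate loss [6]. We do not claim that (9) makes the two regions equal at every finite helper rate.

We recall the optimality conditions from [12]. For a positive density $p$ of finite variance and $\lambda>0$,
$$F_\lambda(p):=\inf_{P_{\hat X|X}}\big[I(X;\hat X)+\lambda E(X-\hat X)^2\big]=\inf_\nu E[-\log\psi_\nu(X)],\tag{10}$$
where $\nu$ ranges over probability measures and $\psi_\nu(x)=\int e^{-\lambda(x-s)^2}\nu(ds)$. Suppose a kernel attains the first infimum. Then its output law $\nu$ attains the second, and with $\psi=\psi_\nu$ the kernel equals $e^{-\lambda(x-s)^2}\nu(ds)/\psi(x)$ for almost every $x$. Furthermore,
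$$K(s):=\int\frac{p(x)}{\psi(x)}e^{-\lambda(x-s)^2}dx\le1\quad\text{for all }s,\tag{11}$$
with equality $\nu$-almost everywhere.

The function $e^{\lambda s^2}K(s)$ is an everywhere finite Laplace transform. Hence $K$ is real analytic, and $K=1$ on all of $\operatorname{supp}\nu$. The optimal $\nu$ is unique, because the logarithm is strictly concave and Gaussian convolution is injective.

Write $p_y$ for the density of $X$ given $Y=y$.

*Lemma 4:* Under the assumptions of Theorem 4, suppose that $R^{WZ}_{X|Y}\equiv R_{X|Y}$, or that $\mathcal R_{\rm one}=\mathcal R_{\rm two}$ for some $Z$ with $I(X;Z)<\infty$. Then there is a set $\mathcal Y_0$ of full Lebesgue measure with the following property. For all $y,\tilde y\in\mathcal Y_0$ and rational $\lambda>0$, the densities $p_y,p_{\tilde y}$ have finite variance and optimal output laws $\nu,\tilde\nu$, and for some constants $b,c$,
$$\operatorname{supp}\tilde\nu=\operatorname{supp}\nu+c,\qquad\psi_{\tilde\nu}(x)=\psi_\nu(x)\,e^{2\lambda cx+b}.\tag{12}$$

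*Proof:* See Appendix D. ∎

*Proof of Theorem 4:* By Remark 4, it suffices to derive (9) from the conclusion of Lemma 4. Fix $y\in\mathcal Y_0$ and put $p=p_y$. Quantities belonging to another point $\tilde y\in\mathcal Y_0$ carry a tilde.

*Step 1: the conditional laws are exponential tilts of each other.* Let $\lambda\to\infty$ through the integers. The optimal distortion is at most $F_\lambda(p)/\lambda$, which tends to zero because the rate-distortion function is finite at every $D>0$. Hence the law $\nu*\mathcal N(0,1/(2\lambda))$, whose density is $\sqrt{\lambda/\pi}\,\psi$, converges weakly to $p$. The same holds for $\tilde p$.

For each of the intervals $[0,1]$ and $[2,3]$, the ratio of the integrals of $\tilde\psi$ and $\psi$ therefore has a finite positive limit. By (12), this ratio equals $e^{2\lambda cx+b}$ at some point $x$ of the interval. So $2\lambda c$ and $b$ stay bounded. Passing to a subsequence gives
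$$\tilde p(x)\propto p(x)e^{ax}\tag{13}$$
for some $a$, and by continuity this holds for all $x$.

It follows that $a=\theta(\tilde y)-\theta(y)$, where $\theta(y)=\log[p_{XY}(1,y)/p_{XY}(0,y)]$. The function $\theta$ is continuous. It is not constant, since otherwise (13) would make $X$ and $Y$ independent. Its range is thus a nondegenerate interval, in which $\theta(\mathcal Y_0)$ is dense. Consequently, $\tilde y\in\mathcal Y_0$ can be chosen to make $a$ nonzero and arbitrarily small.

*Step 2: $K$ is identically one.* Let $\sigma^2$ be the variance of $p$, and fix a rational $\lambda>1/(2\sigma^2)$. The law $\nu$ is not a point mass. Indeed, if it were concentrated at $s_0$, then (11) would give $E[e^{2\lambda z(X-s_0)}]\le e^{\lambda z^2}$ for all $z$. Expanding at $z=0$ would give $\sigma^2\le1/(2\lambda)$.

Fix distinct $s_1,s_2\in\operatorname{supp}\nu$, and choose $\tilde y$ with $0<|a|<2\lambda|s_1-s_2|$. Put $u=a/(2\lambda)-c$. Substituting (12) and (13) into (11) and completing the square gives
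$$\tilde K(s)=Ce^{2\lambda us}K(s+u)$$
for a constant $C>0$. From $\tilde K(s_1-u)\le1=K(s_1)$ and $\tilde K(s_2+c)=1\ge K(s_2+c+u)$, we obtain
$$Ce^{2\lambda u(s_1-u)}\le1\le Ce^{2\lambda u(s_2+c)}.\tag{14}$$
Thus $u\,\big(s_1-s_2-a/(2\lambda)\big)\le0$. The same holds with $s_1$ and $s_2$ exchanged, and the exchange reverses the sign of the second factor. Hence $u=0$, and (14) gives $C=1$. Therefore
$$K\big(s_1+a/(2\lambda)\big)=\tilde K(s_1+c)=1.$$
By uniqueness of $\nu$, the function $K$ does not depend on $\tilde y$. Letting $a\to0$ shows that the zeros of the analytic function $K-1$ accumulate at $s_1$. So $K\equiv1$.

*Step 3: Gaussianity.* By uniqueness of Laplace transforms, $K\equiv1$ forces $p/\psi\equiv\sqrt{\lambda/\pi}$. That is,
$$p=\nu*\mathcal N(0,1/(2\lambda)).$$
Here $\nu$ has the same mean as $p$ and variance $\sigma^2-1/(2\lambda)$. Letting $\lambda$ decrease to $1/(2\sigma^2)$ through the rationals shows that $p$ is Gaussian. By (13), almost every $p_{\tilde y}$ is Gaussian with the same variance. This is (9), with $f(Y)=E[X|Y]$. ∎

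*Example 2:* Let $X$ have a positive continuous density and finite variance, and let $Y$ be $X$ plus independent Gaussian noise of variance $\sigma_0^2>0$. Then $p_y(x)\propto p_X(x)e^{-(x-y)^2/(2\sigma_0^2)}$, which is Gaussian only if $X$ is. So every non-Gaussian source in this class has a positive rate loss at some distortion level.

## V. CONCLUSION

On finite source alphabets, the logarithmic loss result of [1] extends to nested logarithmic losses. No inequivalent finite-valued measure makes the one-sided and two-sided regions agree for all sources. With $M$ reconstruction letters, a nontrivial measure always has a gap of order at least $M^{-2}$, and this order is attained. Under quadratic distortion and the assumptions of Theorem 4, agreement requires a conditionally Gaussian source.

We have not optimized the constants in Theorem 1 or the exponent in Theorem 3. It also remains to decide which sources of the form (9) have equal regions at every helper rate.

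## APPENDIX A
## PROOF OF LEMMA 1

For finite side information $U$, write $p_u=P_{X|U=u}$. The Lagrangians of $R_{X|U}$ and $R^{WZ}_{X|U}$ are, respectively,
$$\sum_uP_U(u)F_\lambda(p_u)\qquad\text{and}\qquad\min_T\sum_uP_U(u)J_\lambda(p_u,T).$$
By (3),
$$\sup_{D>0}\big[R^{WZ}_{X|U}(D)-R_{X|U}(D)\big]=\sup_\lambda\min_T\sum_uP_U(u)\,r_\lambda(p_u,T).\tag{15}$$
Taking $U$ to be a fair bit gives the formula for $L(d)$. For any $U$, the right side of (15) is at most $\sup_\lambda\inf_T\sup_pr_\lambda(p,T)$. The two results of [1] quoted at (2), and closedness of $\mathcal R_{\rm one}$, then give the upper bound on $G(d)$.

For the lower bound, taking $U=Y$ in (2) shows that $(R_{X|Y}(D),H(Y),D,I(X;Y,Z))\in\mathcal R_{\rm two}$. In the one-sided system, a decoder given $Y^n$ can simulate the helper. The Wyner–Ziv converse [2] therefore gives $R_1\ge R^{WZ}_{X|Y}(D)$ for all $R_2$ and $\Delta$. Hence $G(d)\ge L(d)$. ∎

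## APPENDIX B
## PROOF OF LEMMA 2

(a) After $T$ outputs $v$, append the output of a channel that is optimal for $p^v$. The combined channel has cost $I(p;T)+E[F_\lambda(p^V)]$, and this is at least $F_\lambda(p)$. Rearranging gives the claim.

(b) We have
$$J_{(1-t)\lambda}(q,T)=tI(q;T)+(1-t)J_\lambda(q,T)\ge tI(q;T)+(1-t)\lambda\phi(q)-\Gamma_\lambda(q).$$
Now use $F_{(1-t)\lambda}(q)\le(1-t)\lambda\phi(q)$.

(c) Since $J_{2\lambda}=2J_\lambda-I$,
$$r_{2\lambda}(p,T)\ge J_{2\lambda}(p,T)-J_{2\lambda}(p,T^*)=2r_\lambda(p,T)+I(p;T^*)-I(p;T).$$

(d) Write $q$ as a mixture in which $p$ has weight $1/\kappa$, and use concavity and nonnegativity of $I(\cdot\,;T)$.

(e) For every pmf $q$,
$$\lambda\phi(q)-H(q)-\sum_xq(x)\log\alpha(x)=\min_j\big[D_{KL}(q\|\pi_j)-\log A_j\big]\ge-\log\max_jA_j.$$
Equality holds when $q=\pi_j$ for a maximizing $j$. Averaging over the posteriors of any channel gives
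$$J_\lambda(p,T)\ge H(p)+\sum_xp(x)\log\alpha(x)-\log\max_jA_j,$$
and the stated channel attains this bound. ∎

## APPENDIX C
## PROOF OF LEMMA 3

*Monotonicity:* Appending channels as in Lemma 2(a) gives $F^S_\lambda(p)\le I(p;T)+E[F^S_\lambda(p^V)]$ for every $T$. Taking $T$ optimal for $p$ shows that
$$\sigma_\lambda(S)\le\sup_q\,[F^S_\lambda(q)-\lambda\phi(q)].$$
The reverse inequality holds because $F_\lambda\le\lambda\phi$. The expression in brackets is a minimum of functions $I(q;T)+\lambda(E[\phi(q^V)]-\phi(q))$. Each is nonincreasing in $\lambda$ by concavity of $\phi$, and so is $\sigma_\lambda(S)$.

*Parameters:* It suffices to prove the alternative with $\delta=C_m\epsilon^{1/8}$ for each $\epsilon>L(d)$, and then let $\epsilon\downarrow L(d)$. Appending the indicator $1_S(X)$ to the output of a channel gives
$$F^S_\lambda(p)\le J_\lambda(p,T)+H(1_S(X)|V).\tag{16}$$
In particular, $\sigma_\lambda(S)\le\log2$. Put $t=(32m^3\epsilon)^{1/7}$. If $t>1/4$, then (ii) holds for large enough $C_m$. Assume $t\le1/4$, and define
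$$\tau=\frac{t^2}{2m},\qquad\lambda_k=(1-t)^k\lambda,$$
$$\delta_1=2\big[h(2t)+h(t)+t\log m+2\epsilon\big],\qquad\delta_2=\frac{\log m+2\epsilon}{(1-t)^{m+1}}-\log m.$$
Both $\delta_1$ and $\delta_2$ are $O(t\log(1/t))$ with constants depending only on $m$. They are therefore at most $C_m\epsilon^{1/8}$ for suitable $C_m$.

Suppose $\sigma_\lambda(S)>\delta_1$ for every nonempty proper $S$. By monotonicity the same holds at every $\lambda_k$. We will show that $\Gamma_\lambda\le\delta_2$.

*A channel that nearly ignores $k$ letters:* Call a pmf $q$ *$k$-good* if $\Gamma_{\lambda_{k-1}}(q)\le2\epsilon/\tau$ and $q\ge\tau$ on some set $S$ of $k$ letters. A point mass is 1-good.

Let $q$ be $k$-good with set $S$, and let $p$ be any pmf. Lemma 1 provides a channel $T$ with
$$r_{\lambda_k}(p,T)+r_{\lambda_k}(q,T)\le2\epsilon.\tag{17}$$
Lemma 2(b) gives $I(q;T)\le4\epsilon/(t\tau)$. Let $\overline T(v)$ and $\underline T(v)$ be the maximum and minimum of $T(v|x)$ over $x\in S$, and let $Q$ be the output law under $q$. The Cauchy–Schwarz and Pinsker inequalities give
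$$\sum_v\big[\overline T(v)-\underline T(v)\big]\le\sum_{x\in S}\|T(\cdot|x)-Q\|_1\le\sqrt{\frac{2mI(q;T)}\tau}\le\sqrt{\frac{32m^3\epsilon}{t^5}}=t.\tag{18}$$

*Adding a letter:* Let $k<m$, and work at slope $\lambda_k$, which we omit from the notation. Choose $p_0$ with $F^S(p_0)-F(p_0)\ge\delta_1$, and let $p(x)=(1-t)p_0(x)+t/m$.

The function $F^S$ is nonnegative and concave, so $F^S(p)\ge(1-t)F^S(p_0)$. Also,
$$F(p)\le(1-t)F(p_0)+h(t)+t\log m.$$
To see this, reveal which mixture component produced $X$. Then use an optimal channel for $p_0$ in the first case, and reveal $X$ in the second. The two bounds give $F^S(p)-F(p)\ge h(2t)+2\epsilon$.

Take $T$ as in (17) for this $p$. By (16), $H(1_S(X)|V)\ge h(2t)$. Fano's inequality then gives
$$\sum_v\min\{P(X\in S,V=v),\,P(X\notin S,V=v)\}\ge2t.$$
Since $P(X\in S,V=v)\le\overline T(v)$, (18) yields
$$\sum_v\min\{\underline T(v),\,P(X\notin S,V=v)\}\ge t.$$

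Let $\xi(v)$ be the $(k+1)$st largest entry of $p^v$. Every $x\in S$ has $P(X=x,V=v)\ge(t/m)\underline T(v)$. Some $x\notin S$ has $P(X=x,V=v)\ge P(X\notin S,V=v)/m$. Hence $E[\xi(V)]\ge t^2/m=2\tau$, and so $P(\xi(V)\ge\tau)\ge\tau$.

By (17) and Lemma 2(a), $E[\Gamma_{\lambda_k}(p^V)]\le2\epsilon$. Thus some $v$ satisfies both $\xi(v)\ge\tau$ and $\Gamma_{\lambda_k}(p^v)\le2\epsilon/\tau$. Its posterior is $(k+1)$-good.

*Conclusion:* By induction an $m$-good pmf exists. For any $p$, apply (17) and (18) with $k=m$ and $S=\mathcal X$. Then $\sum_v\underline T(v)\ge1-t$. Monotonicity and homogeneity of $\phi$ give
$$E[\phi(p^V)]=\sum_v\phi\big(p(\cdot)T(v|\cdot)\big)\ge(1-t)\phi(p).$$
Therefore
$$(1-t)^{m+1}\lambda\phi(p)\le J_{\lambda_m}(p,T)\le F_{\lambda_m}(p)+2\epsilon\le F_\lambda(p)+2\epsilon.$$
Since $F_\lambda(p)\le\log m$, it follows that $\Gamma_\lambda(p)\le\delta_2$. ∎

## APPENDIX D
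## PROOF OF LEMMA 4

*Quantizing the side information:* Fix $\lambda>0$. The second infimum in (10) may be restricted to the countable family $\nu_1,\nu_2,\ldots$ of finitely supported laws with rational atoms and weights. Indeed, approximate any $\nu$ weakly by such laws, and mix in a small rational mass $\eta$ at zero. The integrands then lie between $0$ and $\lambda x^2+\log(1/\eta)$, so dominated convergence applies. Finally let $\eta\to0$.

Take $\nu_1$ to be the point mass at zero. Let $U_\ell(y)$ be the index of the best of $\nu_1,\ldots,\nu_\ell$ for $p_y$. The Lagrangian of $R_{X|U_\ell}$ at $\lambda$ is at most $E[-\log\psi_{\nu_{U_\ell}}(X)]$, which decreases to $E[F_\lambda(p_Y)]$ as $\ell\to\infty$.

Either hypothesis of the lemma gives $R^{WZ}_{X|Y}\le R_{X|U_\ell}$. Under the first, this holds because $U_\ell$ is a function of $Y$. Under the second, a two-sided helper that sends $U_\ell$ achieves
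$$\big(R_{X|U_\ell}(D),\ \log\ell,\ D,\ I(X;Z)+\log\ell\big),$$
while every one-sided code needs $R_1\ge R^{WZ}_{X|Y}(D)$ by the converse in [4].

Hence there are channels $T_n$, with outputs $V_n$, and decoders $g_n$ such that the nonnegative quantity
$$I(p_y;T_n)+\lambda E_{p_y}\big(X-g_n(V_n,y)\big)^2-F_\lambda(p_y)\tag{19}$$
tends to zero in mean over $Y$. Along a subsequence, it tends to zero for almost every $y$. Let $\mathcal Y_0$ be the set on which this holds for every rational $\lambda>0$, and on which $p_y=p_{XY}(\cdot,y)/p_Y(y)$ is a density of finite variance. Since $p_Y>0$, this set has full Lebesgue measure.

*A common optimal kernel:* Fix $y,\tilde y\in\mathcal Y_0$, with densities $p,\tilde p$. Let $Q_n(\cdot|x)$ be the conditional law of
$$(S,\tilde S)=\big(g_n(V_n,y),\,g_n(V_n,\tilde y)\big).$$
By (19), $S$ has bounded second moments under $pQ_n$, and $\tilde S$ has bounded second moments under $\tilde pQ_n$. The ratio $p/\tilde p$ is bounded on compact sets, so $\tilde S$ is also tight under $pQ_n$.

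Along a subsequence, the joint laws $pQ_n$ thus converge weakly to a law $pQ$. Since $\tilde p/p$ is continuous, $\tilde pQ_n$ converges to $\tilde pQ$ against compactly supported continuous functions. The limit is a probability measure, so this convergence is also weak.

Data processing, weak lower semicontinuity of mutual information and distortion, and (19) give
$$I(X;S,\tilde S)+\lambda E(X-S)^2\le F_\lambda(p)\quad\text{under }pQ.$$
So $S$ is an optimal reproduction for $p$, and $X-S-\tilde S$ is a Markov chain under $pQ$. The symmetric statements hold under $\tilde pQ$.

Let $\mu$ and $\tilde\mu$ be the laws of $(S,\tilde S)$ in the two cases. The form of the optimal kernel gives, for almost every $x$,
$$Q(ds,d\tilde s|x)=\frac{e^{-\lambda(x-s)^2}}{\psi(x)}\,\mu(ds,d\tilde s)=\frac{e^{-\lambda(x-\tilde s)^2}}{\tilde\psi(x)}\,\tilde\mu(ds,d\tilde s).$$
Thus $\mu$ and $\tilde\mu$ are mutually absolutely continuous, and for each such $x$,
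$$\frac{d\tilde\mu}{d\mu}(s,\tilde s)=\frac{\tilde\psi(x)}{\psi(x)}\exp\big(-2\lambda x(\tilde s-s)+\lambda(\tilde s^2-s^2)\big)\qquad\mu\text{-a.e.}$$
The left side does not depend on $x$. Comparing two values of $x$ shows that $\tilde s-s$ equals a constant $c$ almost surely, which gives the first part of (12). The same identity shows that $e^{-2\lambda cx}\tilde\psi(x)/\psi(x)$ is constant almost everywhere. By continuity it is constant everywhere, which gives the second part. ∎
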